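\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\HC}{\mathcal{H}^{\mathrm{conv}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\lambda^\circ}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Neyman-Pearson classification, convex losses\\ and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rigollet and Tong showed how to combine $M$ classifiers so that, with probability $1-2\delta$, the convexified type~I error is at most $\alpha$ and the excess type~II error is of order $\alpha^{-1}\sqrt{\log(M/\delta)/n^-}+\sqrt{\log(M/\delta)/n^+}$. We find the optimal form of this theorem. Under the same assumptions, a convex program with a logarithmic barrier replaces $\log(M/\delta)$ in the first term by $\log(1+\alpha\sqrt M)+\alpha\log(1/\delta)$. A matching lower bound holds for all procedures that return a convex combination. For the hinge, logit and exponential losses the same program attains faster rates, which we also prove to be optimal.
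\end{abstract}

\textbf{keywords}: Neyman-Pearson paradigm, convex aggregation, minimax rates, stochastic constraint, Gaussian width, chance constrained optimization.

\section{Introduction}

In screening and anomaly detection, one of the two classification errors has to be rare. The Neyman-Pearson (NP) paradigm therefore caps the type~I error at a level $\alpha$ and asks for the smallest type~II error under this cap. A learner who must respect the cap with high probability has to keep a safety margin, and pays for it in type~II error. Since $\alpha$ is usually small, it matters how this price depends on $\alpha$.

Rigollet and Tong~\cite{RT} bounded the price for convex combinations of $M$ classifiers and a Lipschitz convex loss. Our goals are to lower their bound and to show that it cannot be lowered again. With $n^-$ observations from the protected class, and the other parameters fixed, the change is from
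\[
\frac1\alpha\sqrt{\frac{\log M}{n^-}}\qquad\text{to}\qquad\frac1\alpha\sqrt{\frac{\log(1+\alpha\sqrt M)}{n^-}}\,.
\]
For $\alpha\le M^{-1/2}$ the optimal rate is thus $M^{1/4}/\sqrt{\alpha n^-}$. The factor $1/\alpha$ becomes $1/\sqrt\alpha$, and the effective dimension is $\sqrt M$.

Section~\ref{S:setup} sets up the problem. Section~\ref{S:method} discusses earlier work and defines the classifier. The upper and lower bounds are stated in Section~\ref{S:main}, and Section~\ref{S:ccp} applies them to chance constraints. Proofs are collected in the Appendix.

The letters $c,C$ denote positive universal constants whose values may change. We write $\lesssim$ and $\asymp$ for comparisons up to such constants, and $|\cdot|_p$ for the $\ell_p$ norm.

\section{Binary classification}\label{S:setup}
\subsection{Classifiers and their risks}

Let $h_1,\dots,h_M:\mathcal X\to[-1,1]$, $M\ge2$, be given. Let $\Lambda$ be the simplex of probability vectors in $\R^M$, and put $\hh_\lambda=\sum_j\lambda_jh_j$ and $\HC=\{\hh_\lambda:\lambda\in\Lambda\}$. A \emph{convex surrogate} is a non-decreasing convex function $\varphi:[-1,1]\to[0,\infty)$ with $\varphi(0)=1$. We always assume that it is $L$-Lipschitz, and extend it to $\R$ with slope $0$ on the left and slope $L$ on the right. We call $\varphi$ \emph{curved} if its restriction to $[-1,1]$ is twice differentiable with $0<b_1\le\varphi''\le b_2$. The logit and exponential losses are curved. The hinge loss $(1+t)_+$ is not.

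The two classes have laws $P^-$ and $P^+$. The $\varphi$-type~I and $\varphi$-type~II errors of $\hh_\lambda$ are the convex functions
\[
G(\lambda)=\int\varphi(\hh_\lambda)\,dP^-,\qquad F(\lambda)=\int\varphi(-\hh_\lambda)\,dP^+ .
\]
The true type~I error $P^-(\hh_\lambda\ge0)$ is at most $G(\lambda)$. We observe i.i.d.\ samples of sizes $n^-$ and $n^+$ from the two laws, and write $\hat G,\hat F$ for the empirical versions of $G,F$. For the upper bounds, the two samples may depend on each other.

\subsection{The Neyman-Pearson problem}

Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$, and let $\gamma(b)=\min\{F(\lambda):\lambda\in\Lambda,\ G(\lambda)\le b\}$. We seek $\hat\lambda\in\Lambda$ such that, with probability $1-2\delta$, both $G(\hat\lambda)\le\alpha$ and the excess $F(\hat\lambda)-\gamma(\alpha)$ is small. We make the same assumption as~\cite{RT}.

\begin{hyp}\label{A}
$\min_\Lambda G=\bar\eps\alpha$ for some $\bar\eps<1$.
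\end{hyp}

The bounds involve
\[
\ell=\log\frac2\delta,\qquad \beta=\frac{\alpha-\varphi(-1)}{L},\qquad
d(b)=\frac{\log(1+b\sqrt M)}{b},\qquad m(b)=\log\Big(e+\frac1{b\sqrt M}\Big).
\]
We abbreviate $d=d(\beta)$ and $m=m(\beta)$. Note that $(1-\bar\eps)\alpha\le L\beta\le\alpha$, and that $\beta<1$ because $\alpha<\varphi(0)\le\varphi(-1)+L$. The function $d(\cdot)$ is decreasing and at most $\sqrt M$.

\section{Neyman-Pearson classification via a barrier program}\label{S:method}
\subsection{Earlier results and new ingredients}

The first NP learning bounds \cite{CHHS,SN} let the type~I error exceed $\alpha$ by a tolerance. Rigollet and Tong removed the tolerance. They set $\kappa=4\sqrt2L\sqrt{\log(2M/\delta)}$ and minimize $\hat F$ subject to $\hat G\le\alpha-\kappa/\sqrt{n^-}$. Their main result \cite[Theorem~4.2]{RT} says that if $n^-\ge n_0:=\big(4\kappa/((1-\bar\eps)\alpha)\big)^2$, then with probability $1-2\delta$ the solution satisfies $G\le\alpha$ and has excess at most
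\begin{equation}\label{E:RT}
\frac{4\varphi(1)\kappa}{(1-\bar\eps)\alpha\sqrt{n^-}}+\frac{2\kappa}{\sqrt{n^+}}\,.
\end{equation}

Later work treats plug-in rules~\cite{Tong}, distribution-free rates for the $0$--$1$ loss~\cite{KK}, and distribution shift~\cite{KDNK}. In stochastic optimization, feasible first-order methods are given in \cite{LNSY,ABR}. Oliveira and Thompson~\cite{OT} use convexity to localize sample average approximation, and obtain exact feasibility with bounds that involve the entropy of near-optimal sets. For unconstrained learning, Srebro, Sridharan and Tewari~\cite{SST} show that a small optimal risk gives faster rates for smooth losses, and that no dimension-free gain of this kind is possible for non-smooth ones. We know of no earlier determination of the optimal dependence on $\alpha$ and $M$ in~\eqref{E:RT}.

Our proof splits the loss into its linearization at a fixed point and a nonnegative Bregman remainder. This device is taken from Carmon, Livni and Yehudayoff~\cite{CLY}, who used it for problems without stochastic constraints. We treat the remainder by Maurey's sampling argument~\cite{Pis}, in the manner of the margin bounds of~\cite{SFBL}. For curved losses we follow Lecu\'e's analysis of convex aggregation~\cite{Lec}.

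There are two new ingredients. The first, Lemma~\ref{L:width}, bounds the Gaussian width of a convex hull cut by an $\ell_1$ ball, with no superfluous logarithm. The known bounds for Euclidean balls~\cite{Bel} would lead to $\log(1+\beta M)$ in place of $\log(1+\beta\sqrt M)$. The second is the use of a barrier. The splitting controls only a Lagrangian $F+\nu G$, which says little about $G$ when $\nu$ is small. The barrier guarantees that a small $\nu$ comes with a large slack in the constraint.

\subsection{The barrier NP classifier}

Given a margin $s>0$ and a weight $\tau>0$, let $\hat\lambda$ be any solution of the convex program
\begin{equation}\label{E:prog}
\min_{\substack{\lambda\in\Lambda\\ \hat G(\lambda)\le\alpha-s}}\ \hat F(\lambda)-\tau\log\big(\alpha-\hat G(\lambda)\big).
\end{equation}
The classifier is $\hh_{\hat\lambda}$. Each guarantee below includes the assertion that \eqref{E:prog} is feasible. Our choices of $s$ and $\tau$ do not involve $\bar\eps$.

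\section{Performance Bounds}\label{S:main}
\subsection{Control of the empirical type~I error}

In place of uniform convergence we use a weaker, one-sided property.

\begin{defin}
Let $G$ be convex on $\R^M$, $\lo\in\Lambda$ and $a\in\partial G(\lo)$. Put $B(\lambda)=G(\lambda)-G(\lo)-\langle a,\lambda-\lo\rangle\ge0$. We say that $\hat G$ is \emph{$r$-accurate} for $(G,\lo,a)$ on $S\subset\Lambda$ if
\[
\hat G(\lambda)-\hat G(\lo)\ge\langle a,\lambda-\lo\rangle+\tfrac1{48}B(\lambda)-r\qquad\text{for all }\lambda\in S .
\]
\end{defin}

Write $\Lambda^\alpha=\{\lambda\in\Lambda:G(\lambda)\le\alpha\}$ and
\begin{equation}\label{E:r}
r(n)=\sqrt{\frac{\log(1+\beta\sqrt M)+\beta\log(2/\delta)}{n}}+\frac{dm}{n}\,.
\end{equation}

\begin{prop}\label{P:dev}
There is a universal constant $C_1$ with the following property. Let $\lo\in\Lambda^\alpha$ and $a\in\partial G(\lo)$ be deterministic, and let $C_1Lr(n^-)\le r\le L\beta$. With probability at least $1-\delta$, we have $|\hat G(\lo)-G(\lo)|\le r$ and $\hat G$ is $r$-accurate for $(G,\lo,a)$ on $\Lambda^\alpha$.
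\end{prop}

\subsection{Joint control of both errors}

The next statement is deterministic, and holds for any convex functions $F,G,\hat F,\hat G$ on $\R^M$.

\begin{prop}\label{P:bar}
Suppose that $\min_\Lambda G\le\alpha-2s$, and let $\eta=10^{-3}$. There are $\lo\in\Lambda^\alpha$, $a^+\in\partial F(\lo)$ and $a^-\in\partial G(\lo)$, not depending on $\hat F,\hat G$, such that the following holds. If
\begin{itemize}
\item[(a)] $\hat F$ is $\eta\tau$-accurate for $(F,\lo,a^+)$ on $\Lambda^\alpha$,
\item[(b)] $\hat G$ is $\eta s$-accurate for $(G,\lo,a^-)$ on $\Lambda^\alpha$, and $|\hat G(\lo)-G(\lo)|\le\eta s$,
\end{itemize}
then \eqref{E:prog} is feasible, and every solution satisfies $G(\hat\lambda)\le\alpha$ and $F(\hat\lambda)\le\gamma(\alpha-2s)+2\tau$.
\end{prop}

Together, the two propositions give our main result.

\begin{thm}\label{T:main}
There is a universal constant $C_*$ with the following property. Let $\varphi$ be any $L$-Lipschitz convex surrogate, let Assumption~\ref{A} hold, and take
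\[
s=C_*L\,r(n^-),\qquad \tau=C_*L\sqrt{\frac{\log(2M/\delta)}{n^+}}\,.
\]
If $2s\le(1-\bar\eps)\alpha$, then with probability at least $1-2\delta$,
\begin{equation}\label{E:main}
P^-(\hh_{\hat\lambda}\ge0)\le G(\hat\lambda)\le\alpha
\qquad\text{and}\qquad
F(\hat\lambda)-\gamma(\alpha)\le\frac{2\varphi(1)s}{(1-\bar\eps)\alpha}+2\tau .
\end{equation}
In particular, when also $n^-\gtrsim n_1:=dm^2/\beta$, the excess is at most a constant times
\begin{equation}\label{E:rate}
\frac{\varphi(1)L}{(1-\bar\eps)\alpha}\sqrt{\frac{\log(1+\beta\sqrt M)+\beta\log(2/\delta)}{n^-}}+L\sqrt{\frac{\log(2M/\delta)}{n^+}}\,.
\end{equation}
\end{thm}

With $y=\beta\sqrt M$ we have $n_1=\beta^{-2}\log(1+y)\log^2(e+1/y)\lesssim\beta^{-2}\log(2M)\le n_0$. So, up to universal constants, \eqref{E:rate} holds in the whole range of~\eqref{E:RT} and is never larger than~\eqref{E:RT}. It also holds for much smaller samples. For fixed $M,L,\bar\eps,\delta$ and $\varphi(-1)=0$, the sample size needed for~\eqref{E:main} is of order $\alpha^{-1}\log(e/\alpha)$ instead of $\alpha^{-2}$, and the first term of~\eqref{E:rate} gains a factor of order $\sqrt\alpha$.

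The three usual surrogates admit better bounds. Let
\[
\psi(n)=\frac Mn\quad\text{if }M\le\sqrt n,\qquad \psi(n)=\sqrt{\frac{\log(eM/\sqrt n)}{n}}\quad\text{if }M>\sqrt n,
\]
be the rate of convex aggregation in regression~\cite{Tsy03}.

\begin{thm}\label{T:special}
Under Assumption~\ref{A}, \eqref{E:main} also holds with probability at least $1-2\delta$ in the following cases, provided that $2s\le(1-\bar\eps)\alpha$.
\begin{itemize}
\item[(i)] $\varphi$ is the hinge loss, $s=C_*\sqrt{\alpha\log(2M/\delta)/n^-}$ and $\tau=C_*\sqrt{\log(2M/\delta)/n^+}$.
\item[(ii)] $\varphi$ is curved, $s=C_\varphi\big(\psi(n^-)+\sqrt{\ell/n^-}\big)$ and $\tau=C_\varphi\big(\psi(n^+)+\ell/n^+\big)$, where $C_\varphi$ depends only on $\varphi$.
\end{itemize}
\end{thm}

For the logit and exponential losses with $M^2\le\min(n^-,n^+)$, the excess is thus of order $1/\sqrt{n^-}+M/n^+$ when $\alpha,\bar\eps,\delta$ are fixed.

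\subsection{Lower bounds}

Fix $\eps\in(0,1)$ and let the two samples be independent. A procedure is a possibly randomized rule that returns $\hat\lambda\in\Lambda$. It may use everything except the laws $P^\pm$. Call a number $\mathcal E$ \emph{unattainable} if, for every procedure, there are $M$ base classifiers and laws $P^\pm$ with $\bar\eps\le\eps$ such that
\[
\p\big(G(\hat\lambda)\le\alpha\ \text{ and }\ F(\hat\lambda)-\gamma(\alpha)<\mathcal E\big)<1-2\delta .
\]

\begin{thm}\label{T:lower}
Let $M\ge3$, $\delta\le1/200$, $\alpha,\eps\in(0,1)$ and $n^\pm\ge1$. The following are unattainable.
\begin{itemize}
\item[(i)] For $\varphi(t)=(1+Lt)_+$ with any $L\ge2$,
\[
c\min\Bigg\{L,\ \frac{\varphi(1)L}{(1-\eps)\alpha}\sqrt{\frac{\log(1+\beta\sqrt M)+\beta\log(2/\delta)}{n^-}}+L\sqrt{\frac{\log(2M/\delta)}{n^+}}\Bigg\}.
\]
\item[(ii)] For the hinge loss,
\[
c\min\Bigg\{1,\ \frac1{1-\eps}\sqrt{\frac{\log(2M/\delta)}{\alpha n^-}}+\sqrt{\frac{\log(2M/\delta)}{n^+}}\Bigg\}.
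\]
\item[(iii)] For curved $\varphi$ with $\varphi(-1)\le\eps\alpha$, and some $c_{\varphi,\alpha}>0$ depending only on $\varphi$ and $\alpha$,
\[
c_{\varphi,\alpha}\min\big\{1,\ \psi(n^-)+\sqrt{\ell/n^-}+\psi(n^+)+\ell/n^+\big\}.
\]
\end{itemize}
\end{thm}

Hence, as a bound for all Lipschitz surrogates, \eqref{E:rate} is optimal jointly in $\alpha,\bar\eps,L,M,n^-,n^+$ and $\delta$. Theorem~\ref{T:special} is optimal for the hinge loss and, at each fixed $\alpha$ and $\eps$, for every curved loss. Two limits should be noted. The lower bounds concern classifiers in $\HC$, as does~\cite{RT}. Also, when Theorem~\ref{T:main} applies with $n^-<n_1$, the term $dm/n^-$ leaves a gap, which is a factor of at most $C\sqrt m$. We do not know whether this factor is needed.

\subsection{Random sample sizes}

Suppose that $n$ labeled pairs are drawn i.i.d., with positive label probability $\pi\in(0,1)$, and that $s,\tau$ are computed from the observed class sizes. By Chernoff's bound, these sizes are at least $n(1-\pi)/2$ and $n\pi/2$ outside an event of probability $e^{-n(1-\pi)/8}+e^{-n\pi/8}$. Condition on the labels, and note that $s$ and $\tau$ decrease with the sample sizes. Theorem~\ref{T:main} then holds with these two values in place of $n^-$ and $n^+$, and with this extra failure probability.

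\section{Chance constrained optimization}\label{S:ccp}

Let $f$ be a known convex function on $\R^M$ and let $g_1,\dots,g_M$ take values in $[-1,1]$. The chance constraint $\p(\sum_j\lambda_jg_j(\xi)\le0)\ge1-\alpha$ is implied by the convex constraint $G(\lambda):=\E\varphi(\sum_j\lambda_jg_j(\xi))\le\alpha$; see \cite{NS} and \cite[Section~5]{RT}. Let $f^*_\varphi$ be the minimum of $f$ over $\Lambda$ under the convex constraint, and build $\hat G$ from $n$ independent copies of $\xi$.

\begin{thm}\label{T:ccp}
Let Assumption~\ref{A} hold. Solve \eqref{E:prog} with $\hat F=f$, $s=C_*Lr(n)$ and any $\tau>0$. If $2s\le(1-\bar\eps)\alpha$, then with probability at least $1-\delta$ the solution satisfies the chance constraint and
\[
f(\hat\lambda)-f^*_\varphi\le\frac{2s\,(\max_\Lambda f-\min_\Lambda f)}{(1-\bar\eps)\alpha}+2\tau .
\]
\end{thm}

For fixed $L,\bar\eps$ and $\varphi(-1)=0$, a sample of size $O\big((\sqrt M\,m+\ell)/\alpha\big)$ suffices.

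\section{Appendix}

We write $P_n$ for the empirical measure of an i.i.d.\ sample from $P$. Besides symmetrization, contraction, Gaussian concentration and the inequalities of Hoeffding and Bernstein, we use three standard facts.

\begin{itemize}
\item[(F1)] \cite{Bou} For a separable class with $|f|\le b$ and $Pf^2\le v$, the variable $Z=\sup_f(P-P_n)f$ satisfies $Z\le2\E Z+C(\sqrt{vt/n}+bt/n)$ with probability at least $1-e^{-t}$.
\item[(F2)] \cite[Theorem~5.1]{BBL} If a class of sets has at most $\mathcal S$ traces on any $2n$ points, then with probability at least $1-\delta'$ all its members satisfy $P(E)\le2P_n(E)+4\log(4\mathcal S/\delta')/n$.
\item[(F3)] (Maurey sampling.) For $\lambda\in\Lambda$, draw i.i.d.\ indices $J_1,J_2,\dots$ with law $\lambda$, and let $\lambda^{(k)}$ be the empirical distribution of the first $k$. It lies in a set $\Lambda_k$, not depending on $\lambda$, with $|\Lambda_k|=\binom{M+k-1}{k}\le(e+eM/k)^k$. For $z\in[-1,1]^M$, the variable $\langle z,\lambda^{(k)}-\lambda\rangle$ is centered, has variance at most $1/k$, and exceeds $u$ in absolute value with probability at most $2e^{-ku^2/2}$. We write $\E_J$ for the expectation over the indices.
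\end{itemize}

\subsection{Proof of Proposition~\ref{P:dev}}

We need one lemma for the linear part of the loss and one for the remainder.

\begin{lem}\label{L:width}
Let $H\in[-1,1]^{n\times M}$, $b\in(0,1]$, and let $g$ be a standard Gaussian vector in $\R^n$. Then
\[
\E\sup\big\{\langle g,H\lambda\rangle:\lambda\in\Lambda,\ |H\lambda|_1\le nb\big\}\le C\sqrt{n\log(1+b\sqrt M)}\,.
\]
\end{lem}

\begin{proof}
Let $K$ be the largest power of two not exceeding $\min(M,b^{-2})$. Put $a=nb$ and $W=(a\sqrt K)^{1/2}$. Let $T$ be the set of vectors $H\lambda$ in the supremum. Let $S_t(y)=\mathrm{sign}(y)(|y|-t)_+$ act coordinatewise.

\emph{Step 1: reduction to few coordinates.} We construct a random vector $\zeta$ and deterministic sets $I_q\subset\{1,\dots,n\}$, $q\ge1$, such that each $\langle\zeta,v\rangle$ is centered subgaussian with parameter $|v|_2$, and
\begin{equation}\label{E:zeta}
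\langle g,f\rangle\le\langle\zeta,f\rangle+W\ \ (f\in T),\qquad |I_q|\le2qa\sqrt K,\qquad \E\sum_{i\notin I_q}|\zeta_i|\le\frac{6\sqrt K\,W}{q}.
\end{equation}
If $b^{-2}\le M$, then $n=a/b\le2a\sqrt K$, and we take $\zeta=g$ and $I_q=\{1,\dots,n\}$.

Otherwise $M<2K$. Let $\Pi$ be the orthogonal projection onto the column space of $H$, and set $t=W/a=\sqrt K/W$, so that $t^2=\sqrt K/a$. Take $\zeta=S_t(\Pi g)$ and $I_q=\{i:\Pi_{ii}>t^2/q\}$. The map $g\mapsto\langle\zeta,v\rangle$ is odd and $|v|_2$-Lipschitz, which gives the subgaussian property. For $f\in T$ we have $\langle g,f\rangle=\langle\Pi g,f\rangle\le\langle\zeta,f\rangle+ta$. Since $\sum_i\Pi_{ii}\le2K$, we get $|I_q|\le2Kq/t^2$. Finally, for $i\notin I_q$,
\[
\E|\zeta_i|\le\E(\Pi g)_i^4/t^3=3\Pi_{ii}^2/t^3\le3\Pi_{ii}/(qt).
\]
Summing over $i$ completes the proof of~\eqref{E:zeta}.

\emph{Step 2: a thresholded chain.} Fix $f=H\lambda\in T$. For $k\in\{1,2,4,\dots,K\}$ put
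\[
q=K/k,\qquad \theta_k=k^{-1/2}q^{1/4}=K^{-1/2}q^{3/4},\qquad f^k=H\lambda^{(k)} .
\]
Let $U^{1/2}=0$, $U^k=S_{\theta_k}(f^k)$ for $1\le k<K$, and $U^K=f^K$. The increments $V^k=U^k-U^{k/2}$ satisfy $\sum_k\E_JV^k=f$. We claim that
\begin{equation}\label{E:inc}
\E_J(V_i^k)^2\le C\theta_k^2\qquad\text{and}\qquad \E_J(V^k_i)^2\le C\Big(\theta_k|f_i|+\frac1{kq^2}\Big).
\end{equation}
The first bound follows from $|U^k_i-f_i|\le\theta_k+|f^k_i-f_i|$, (F3) and $\theta_{k/2}=2^{3/4}\theta_k$; for $k=1$ use also $|f_i|\le1\le\theta_1$. It implies the second bound when $k=K$ or $|f_i|>\theta_k/2$. In the remaining case $|U_i^k|\le(|f_i^k-f_i|-\theta_k/2)_+$, so
\[
\E_J(U^k_i)^2\le\int_0^\infty4y\,e^{-k(y+\theta_k/2)^2/2}\,dy\le\frac4k\,e^{-\sqrt q/8}\le\frac C{kq^2}.
\]
The same estimate applies to $U_i^{k/2}$, and \eqref{E:inc} follows. Summing over $I_q$ and using $\theta_k\ge K^{-1/2}$ gives
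\begin{equation}\label{E:near}
\E_J\sum_{i\in I_q}(V_i^k)^2\le C\big(a\theta_k+a/\sqrt K\big)\le Ca\theta_k .
\end{equation}

\emph{Step 3: summation.} The restriction of $V^k$ to $I_q$ lies in a deterministic set of at most $|\Lambda_k|^2$ vectors, which does not depend on $\lambda$. Let $Z_k\ge0$ be the maximum of $|\langle\zeta,v\rangle|/|v|_2$ over its nonzero members. Then $\E Z_k\le C\sqrt{k\log(eM/k)}$. Use \eqref{E:near} on $I_q$ and the first bound of \eqref{E:inc} off $I_q$. For every $f\in T$,
\[
\langle\zeta,f\rangle=\sum_k\E_J\langle\zeta,V^k\rangle\le C\sum_k\Big(Z_k\sqrt{a\theta_k}+\theta_k\sum_{i\notin I_q}|\zeta_i|\Big).
\]
Since $k\theta_k=\sqrt K\,q^{-1/4}$, it follows from \eqref{E:zeta} that
\[
\E\sup_{f\in T}\langle g,f\rangle\le W+CW\sum_{q=1,2,4,\dots}\Big(q^{-1/8}\sqrt{\log(eMq/K)}+q^{-1/4}\Big)\le CW\sqrt{\log(eM/K)} .
\]
Now $W^2\log(eM/K)=nb\sqrt K\log(eM/K)$. This is at most $n\log(2eb^2M)$ if $b^2M\ge1$, and at most $nb\sqrt M\log(2e)$ otherwise. Both are at most $Cn\log(1+b\sqrt M)$.
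\end{proof}

\begin{lem}\label{L:iso}
Let $D:\mathcal X\times[-1,1]\to[0,2]$ be measurable, and convex and $1$-Lipschitz in its second argument. Put $D_\lambda(x)=D(x,\hh_\lambda(x))$ and fix $\rho\in(0,1]$. With probability at least $1-\delta/3$, for all $\lambda\in\Lambda$,
\[
PD_\lambda\le24P_nD_\lambda+C\Big(\rho+\frac{d(\rho)m(\rho)+\ell}{n}\Big).
\]
\end{lem}

\begin{proof}
Let $u$ range over $\{1,\frac12,\frac14,\dots\}$. For $y\in[0,2]$ we have $y\le6\sum_uu\1(y>3u)$ and $\sum_uu\1(y>u)\le2y$. For each $u$ we find $e_u$ such that, with probability at least $1-\delta u/6$,
\begin{equation}\label{E:level}
P(D_\lambda>3u)\le2P_n(D_\lambda>u)+Ce_u+\frac4n\log\frac{24}{\delta u}\qquad\text{for all }\lambda .
\end{equation}
Multiplying by $6u$ and summing proves the lemma, provided that $\sum_uue_u\lesssim\rho+d(\rho)m(\rho)/n$. Let $u_0=\max(\rho,M^{-1/2})$, and note that $u_0^{-1}\log(e+Mu_0^2)\asymp d(\rho)$.

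\emph{Scales $u<\rho$.} Take $e_u=1$. These scales contribute at most $2\rho$.

\emph{Scales $\rho\le u<u_0$.} These occur only if $u_0=M^{-1/2}$. By convexity, $\{D_\lambda>u\}=\{\hh_\lambda<t_1\}\cup\{\hh_\lambda>t_2\}$ for two functions $t_1,t_2$ on $\mathcal X$ that do not depend on $\lambda$. Each of the two families has VC dimension at most $M$. Sauer's lemma and (F2) give \eqref{E:level} with $e_u=(M/n)\log(e+n/M)$. Since
\[
\log(e+n/M)\le m(\rho)+\log(1+\rho n/\sqrt M)\le m(\rho)+\rho n/\sqrt M,
\]
these scales contribute at most $2\sqrt M\,m(\rho)/n+2\rho$.

\emph{Scales $u=qu_0$ with $q\ge1$.} Put $p=\rho/(u_0q^2)\le1$ and $k=\lceil2u^{-2}\log(2/p)\rceil$. By (F3), at each $x$ we have $|D_{\lambda^{(k)}}(x)-D_\lambda(x)|\le u$ except with probability $p$. Apply (F2) to the sets $\{D_{\lambda'}>2u\}$, $\lambda'\in\Lambda_k$, and average over $\lambda'=\lambda^{(k)}$. This gives \eqref{E:level} with $e_u=p+n^{-1}\log|\Lambda_k|$. Now $u^{-2}\le k\lesssim u^{-2}m(\rho)\log(eq)$, so
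\[
ue_u\lesssim\frac\rho q+\frac{m(\rho)\log(eq)\log(e+Mu^2)}{nu}\lesssim\frac\rho q+\frac{\log^2(eq)}{q}\cdot\frac{d(\rho)m(\rho)}{n}.
\]
The values of $q$ form a geometric sequence, so the sum is as required.
\end{proof}

We now prove the proposition. Write $P=P^-$, $n=n^-$ and $\hh^\circ=\hh_{\lo}$, and recall that $r(n)\le\beta/C_1$. The function $\bar\varphi=(\varphi-\varphi(-1))/L$ is nonnegative with slopes in $[0,1]$, and $P\bar\varphi(\hh_\lambda)\le\beta$ on $\Lambda^\alpha$. The subdifferential of the expectation of a finite convex integrand consists of the expectations of its measurable subgradient selections~\cite{Ber}. So there is a measurable $\sigma(x)\in\partial\bar\varphi(\hh^\circ(x))$ with $a_j=LP(\sigma h_j)$ for all $j$. Put
\[
A_\lambda=\sigma\cdot(\hh_\lambda-\hh^\circ),\qquad D_\lambda=\bar\varphi(\hh_\lambda)-\bar\varphi(\hh^\circ)-A_\lambda .
\]
Then $LPA_\lambda=\langle a,\lambda-\lo\rangle$ and $LPD_\lambda=B(\lambda)$, and Lemma~\ref{L:iso} applies to $D_\lambda$. Since $\bar\varphi\ge0$,
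\begin{equation}\label{E:l1}
P|A_\lambda|\le2\beta+PD_\lambda\qquad(\lambda\in\Lambda^\alpha).
\end{equation}

\emph{The linear part.} Let $\mathcal A=\{A_\lambda:\lambda\in\Lambda,\ P|A_\lambda|\le\beta\}$, which contains $0$. Let $\mathcal R=\E\sup_{A\in\mathcal A}n^{-1}\sum_i\epsilon_iA(X_i)$, with independent random signs $\epsilon_i$, and let $\hat b=\sup_{\mathcal A}P_n|A|\le2$. Symmetrization and contraction give $\E\hat b\le\beta+2\mathcal R$.

Condition on the sample and apply Lemma~\ref{L:width} with $H_{ij}=\sigma(X_i)(h_j-\hh^\circ)(X_i)/2$ and $b=\max(\beta,\hat b/2)$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, and $\log(1+b\sqrt M)\le bd$ for $b\ge\beta$. By Jensen's inequality, $\mathcal R\le C\sqrt{(\beta+\mathcal R)d/n}$. Hence $\mathcal R\le Cr(n)$.

Members of $\mathcal A$ satisfy $|A|\le2$ and $PA^2\le2\beta$, and $r(n)\le\beta$ implies $\ell/n\le\sqrt{\beta\ell/n}$. By (F1), with probability at least $1-\delta/3$,
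\[
Z:=\sup_{A\in\mathcal A}(P-P_n)A\le Cr(n)\le\beta/48,
\]
if $C_1$ is large enough. As $tA_\lambda=A_{\lo+t(\lambda-\lo)}$ for $t\in[0,1]$, rescaling and \eqref{E:l1} give, on $\Lambda^\alpha$,
\begin{equation}\label{E:lin}
(P-P_n)A_\lambda\le Z\,(2+PD_\lambda/\beta)\le Cr(n)+PD_\lambda/48 .
\end{equation}

\emph{The remainder.} Take $\rho=\sqrt{\beta d/n}\le r(n)\le\beta$. If $\beta\sqrt M\ge1$, then
\[
\frac{d(\rho)m(\rho)}n=\rho\,\frac{\log(1+\rho\sqrt M)\,m(\rho)}{\log(1+\beta\sqrt M)}\le C\rho,
\]
because $\log(1+z)\log(e+1/z)\lesssim\max\{1,\log(1+z)\}$. If $\beta\sqrt M<1$, then $d(\rho)\le\sqrt M\le Cd$ and $m(\rho)\le m+\beta/\rho$, so $d(\rho)m(\rho)/n\le C(dm/n+\rho)$. In both cases Lemma~\ref{L:iso} gives $P_nD_\lambda\ge PD_\lambda/24-Cr(n)$ with probability at least $1-\delta/3$. With \eqref{E:lin}, this yields
\[
P_n(A_\lambda+D_\lambda)\ge PA_\lambda+PD_\lambda/48-Cr(n)\qquad(\lambda\in\Lambda^\alpha).
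\]
Multiplying by $L$ gives the claimed accuracy.

Finally, $\bar\varphi(\hh^\circ)$ lies in $[0,2]$ and has mean at most $\beta$. Bernstein's inequality gives $|\hat G(\lo)-G(\lo)|\le CLr(n)$ with probability at least $1-\delta/3$. \qed

\subsection{Proof of Proposition~\ref{P:bar}}

Let $\lo$ minimize $F-\tau\log(\alpha-G)$ over $\{\lambda\in\Lambda:G(\lambda)\le\alpha-(1+\eta)s\}$, and put $w=\alpha-G(\lo)$. Slater's condition holds. The optimality conditions give $\mu\ge0$, $a^+\in\partial F(\lo)$ and $a^-\in\partial G(\lo)$ such that, with $\nu=\mu+\tau/w$,
\begin{equation}\label{E:kkt}
\langle a^++\nu a^-,\lambda-\lo\rangle\ge0\ \text{ on }\Lambda,\qquad\text{and}\qquad w=(1+\eta)s\ \text{ if }\mu>0 .
\end{equation}
Let $B^+,B^-$ be the corresponding remainders of $F,G$. By (b), $\hat w=\alpha-\hat G(\lo)$ satisfies $|\hat w-w|\le\eta s$. So $\hat w\ge s$, and $\lo$ is feasible for \eqref{E:prog}. Let $\mathcal C$ be the convex set of feasible points whose objective value is at most that of $\lo$. It contains $\lo$ and all solutions.

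Take $\lambda\in\mathcal C\cap\Lambda^\alpha$, and put $z=\alpha-\hat G(\lambda)\ge s$ and $t=z/w$. By the definition of $\mathcal C$,
\begin{equation}\label{E:obj}
\hat F(\lambda)-\hat F(\lo)\le\tau\log(z/\hat w)\le\tau(\log t+\eta).
\end{equation}
Also $\hat G(\lambda)-\hat G(\lo)=\hat w-z\le w(1-t+\eta)$. Add the accuracy inequality (a) to $\nu$ times the one in (b), and use \eqref{E:kkt} and $\nu w=\tau+\mu w$:
\[
0\le\tfrac1{48}\big(B^+(\lambda)+\nu B^-(\lambda)\big)\le\tau(\log t+1-t+4\eta)+\mu w(1-t+2\eta).
\]
The right side is negative if $t>2$, and also if $\mu=0$ and $t<1/2$. If $\mu>0$, then $t\ge s/w\ge1-\eta$. In all cases the right side is at most $4\eta\nu w$, and so
\begin{equation}\label{E:small}
\tfrac12\le t\le2,\qquad B^+(\lambda)+\nu B^-(\lambda)\le\nu w/5 .
\end{equation}

By (b) and \eqref{E:small},
\[
G(\lambda)\le\hat G(\lambda)+2\eta s+B^-(\lambda)\le\alpha-w/2+2\eta w+w/5<\alpha .
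\]
So the continuous function $G$ never equals $\alpha$ on the connected set $\mathcal C$. Since $G(\lo)<\alpha$, we conclude that $\mathcal C\subset\Lambda^\alpha$. In particular $G(\hat\lambda)\le\alpha$, and the estimates above apply to $\hat\lambda$.

By (a), \eqref{E:obj} and \eqref{E:small}, we have $F(\hat\lambda)\le F(\lo)+0.7\tau+\nu w/5$. By \eqref{E:kkt}, $\lo$ minimizes $F+\nu G$ over $\Lambda$, so $F(\lo)\le\gamma(\alpha-2s)+\nu(w-2s)$. Therefore
\[
F(\hat\lambda)\le\gamma(\alpha-2s)+0.7\tau+\nu(1.2w-2s).
\]
The last term is at most $1.2\tau$ if $\mu=0$, and is negative if $\mu>0$. \qed

\subsection{Proof of Theorems~\ref{T:main} and~\ref{T:ccp}}

The condition $2s\le(1-\bar\eps)\alpha$ lets us apply Proposition~\ref{P:bar}, whose $\lo$ and $a^\pm$ are deterministic. It also gives $\eta s\le L\beta$. For $C_*\ge C_1/\eta$, Proposition~\ref{P:dev} shows that (b) holds with probability at least $1-\delta$. By \cite[Lemma~6.1]{RT}, $\sup_\Lambda|\hat F-F|\le\kappa/\sqrt{n^+}$ with probability at least $1-\delta$. On this event $\hat F$ is $2\kappa/\sqrt{n^+}$-accurate, so (a) holds for large $C_*$.

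It remains to bound $\gamma(\alpha-2s)$, which we do by convexity as in \cite{RT}. Mix a minimizer of $G$, with weight $2s/((1-\bar\eps)\alpha)\le1$, into a point that attains $\gamma(\alpha)$. The mixture has $G\le\alpha-2s$, whence
\[
\gamma(\alpha-2s)-\gamma(\alpha)\le\frac{2s\,(\max_\Lambda F-\min_\Lambda F)}{(1-\bar\eps)\alpha}.
\]
As $0\le F\le\varphi(1)$ on $\Lambda$, this proves \eqref{E:main}. For \eqref{E:rate}, note that $dm/n=\sqrt{n_1/n}\,\sqrt{\beta d/n}$. In Theorem~\ref{T:ccp} we have $\hat F=F=f$, so (a) holds surely for every $\tau>0$. \qed

\subsection{Proof of Theorem~\ref{T:special}}

By the preceding proof, it suffices to check that (a) and (b) each hold with probability $1-\delta$. Write $P=P^-$ and $n=n^-$.

(i) Condition (a) is unchanged. A nonnegative function $f$ satisfies $\p(P_nf<Pf-t)\le\exp(-nt^2/(2Pf^2))$. Apply this to each $f=1+h_j\in[0,2]$. Both $G$ and $\hat G$ are affine on $\Lambda$ and the square root is concave. So with probability at least $1-\delta/2$,
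\[
\hat G(\lambda)\ge G(\lambda)-2\sqrt{G(\lambda)\log(2M/\delta)/n}\qquad\text{for all }\lambda\in\Lambda .
\]
Since $2s\le\alpha$ implies $\ell/n\le\alpha$, Bernstein's inequality gives $|\hat G(\lo)-G(\lo)|\le C\sqrt{\alpha\ell/n}$ with probability at least $1-\delta/2$. These two bounds imply (b).

(ii) Here constants may depend on $\varphi$. Let $f_\lambda=\varphi(\hh_\lambda)-\varphi(\hh^\circ)$ and $v_\lambda=P(\hh_\lambda-\hh^\circ)^2$. Then $Pf_\lambda^2\le L^2v_\lambda$ and $B(\lambda)\ge b_1v_\lambda/2$. We claim that with probability at least $1-\delta/2$,
\begin{equation}\label{E:curved}
(P-P_n)f_\lambda\le b_1v_\lambda/4+C\big(\psi(n)+\ell/n\big)\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
This makes $\hat G$ accurate with $r=C(\psi(n)+\ell/n)$. Hoeffding's inequality at $\lo$ completes (b), since $2s\le\alpha$ implies $\ell/n\le1$. The same claim for $P^+$ and the classifiers $-h_j$ gives (a).

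Suppose that $M\le\sqrt n$. The functions $\hh_\lambda-\hh^\circ$ span a space of dimension at most $M$. Symmetrization, contraction and Cauchy--Schwarz give $\E\sup_{v_\lambda\le t}(P-P_n)f_\lambda\le2L\sqrt{tM/n}$. Apply (F1) at $t_j=2^j(M+\ell)/n$, $j\ge0$, with failure probability $\delta2^{-j-2}$. The $j$th supremum is at most
\[
Ct_0\big(\sqrt{2^j(1+j)}+1+j\big)\le b_1t_j/8+Ct_0 .
\]
Choosing the least $j$ with $v_\lambda\le t_j$ gives \eqref{E:curved}.

Suppose that $M>\sqrt n$. We may assume $\psi(n)\le1$, since $f_\lambda$ is bounded. For $k=\lceil1/\psi(n)\rceil$ we have $\log|\Lambda_k|\le Cn\psi(n)$. Bernstein's inequality and a union bound give \eqref{E:curved} on $\Lambda_k$. To extend it to $\Lambda$, average over $\lambda^{(k)}$, using $\E_Jv_{\lambda^{(k)}}\le v_\lambda+1/k$ and the pointwise bound $0\le\E_Jf_{\lambda^{(k)}}-f_\lambda\le b_2/(2k)$. \qed

\subsection{Proof of Theorem~\ref{T:lower}}

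It is enough to treat each term of each bound separately. We may use fewer than $M$ base classifiers, since they can be repeated.

\paragraph{Cubes in convex hulls.} We use vectors $\omega_1,\dots,\omega_N\in\{\pm1\}^k$, $N\le M-1$, whose convex hull contains $[-u,u]^k$. One choice is $N=2^k$ and $u=1$. Another comes from Litvak, Pajor, Rudelson and Tomczak-Jaegermann~\cite{LPRT}; see also \cite[Theorem~1.2]{GKKMR}. They show that there are universal $C_2\ge e$ and $c_2\in(0,1]$ such that, for $N\ge C_2k$, the convex hull of some $N$ sign vectors contains $c_2\{y:|y|_\infty\le1,\ |y|_2^2\le\log(N/k)\}$. This allows
\begin{equation}\label{E:u}
u=c_2\min\big\{1,\sqrt{\log(N/k)/k}\big\}.
\end{equation}

\paragraph{A testing bound.} We use Assouad's method. Let $\mathcal X$ consist of two points $z_0,z_*$ and the pairs $(i,\sigma)\in\{1,\dots,k\}\times\{\pm1\}$. Fix $p\in(0,1]$ and $\eta\in(0,1/2]$. For $\theta\in\{\pm1\}^k$, let $P_\theta$ give mass $p(1+\eta\sigma\theta_i)/(2k)$ to $(i,\sigma)$ and mass $1-p$ to $z_0$. For a probability vector $\mu\in\R^N$ put $y=\sum_j\mu_j\omega_j$ and
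\[
V_\theta(\mu)=k^{-1}\#\{i:\theta_iy_i\le0\}.
\]
Let $k'=k$; when $k=1$ we also allow $k'=\ell/2$. If $3np\eta^2\le k'$, then for any $\hat\mu$ based on $n$ observations from $P_\theta$,
\begin{equation}\label{E:test}
\max_\theta\p_\theta\big(V_\theta(\hat\mu)\ge1/22\big)>2\delta .
\end{equation}
Indeed, flipping one sign of $\theta$ gives a Kullback--Leibler divergence $\mathrm{KL}=(np\eta/k)\log\frac{1+\eta}{1-\eta}\le k'/k$ between the laws of the sample. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \cite[Chapter~2]{Tsy09}. So for uniform $\theta$ we have $\E V_\theta(\hat\mu)\ge\frac14e^{-k'/k}$. If $k'=k$, this exceeds $1/11$, and the probability in \eqref{E:test} exceeds $1/22$. If $k=1$ and $k'=\ell/2$, the probability is at least $\frac14\sqrt{\delta/2}>2\delta$.

\paragraph{Parts (i) and (ii).} Here $\varphi(t)=L(t+1/L)_+$ and $\beta=\alpha/L$, with $L=1$ in (ii). For $1\le j\le N$ define $g_j(i,\sigma)=(u-\sigma\omega_{j,i})/4$ and $g_j(z_0)=w\ge0$. Then
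\[
Q_\theta(\mu):=P_\theta\Big(\sum_j\mu_jg_j\Big)_+=(1-p)w+\frac p{4k}\sum_{i=1}^k\chi(\theta_iy_i),
\]
where $\chi(t)=\frac{1+\eta}2(u-t)_++\frac{1-\eta}2(u+t)_+$. The function $\chi$ has minimum $(1-\eta)u$ at $t=u$, and $\chi(t)\ge u$ for $t\le0$. Since $y=u\theta$ is available,
\begin{equation}\label{E:Q}
\min Q_\theta=(1-p)w+pu(1-\eta)/4,\qquad Q_\theta(\mu)-\min Q_\theta\ge pu\eta\,V_\theta(\mu)/4 .
\end{equation}
We take $\eta=\min\{1/2,\sqrt{k'/(3np)}\}$.

\emph{The terms in $n^+$.} Take $u=1$, $p=1/2$, $w=0$ and $P^+=P_\theta$, with $h_j=1/L-g_j$ on the support of $P^+$. Let $P^-$ be the point mass at $z_*$, with $h_j(z_*)=-1$. Then $G\equiv0$ and $F=LQ_\theta$. By \eqref{E:test} and \eqref{E:Q}, $cL\min\{1,\sqrt{k'/n^+}\}$ is unattainable. Use $k'=k=\lfloor\log_2(M-1)\rfloor$, and then $k=1$ with $k'=\ell/2$.

\emph{The terms in $n^-$.} Suppose that $u\gtrsim\beta$, and that $u=1$ if $L=1$. Take $p=\min(1/2,\beta/u)$, so that $pu\asymp\beta$. Choose $w\in[0,2\beta]$ such that $\min Q_\theta=\beta$. Add a function $g_0$ with $g_0(i,\sigma)=0$ and $g_0(z_0)=\eps\beta/(1-p)$. Let $P^-=P_\theta$, with $h_j=g_j-1/L$ on its support for $0\le j\le N$. These values lie in $[-1,1]$. Let $P^+$ be the point mass at $z_*$, with $h_0(z_*)=-1$ and $h_j(z_*)=0$ for $j\ge1$. For $\lambda=(\lambda_0,(1-\lambda_0)\mu)$ we have exactly
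\[
G(\lambda)=L\big[(1-\lambda_0)Q_\theta(\mu)+\lambda_0\eps\beta\big],\qquad F(\lambda)=1+L\lambda_0 .
\]
So $\bar\eps=\eps$ and $\gamma(\alpha)=1$. On the event in \eqref{E:test}, $Q_\theta(\hat\mu)\ge\beta+\xi$ with
\[
\xi=pu\eta/88\gtrsim\min\big\{\beta,\sqrt{\beta k'u/n^-}\big\}.
\]
On this event, $G(\hat\lambda)\le\alpha$ forces $\hat\lambda_0\ge\xi/(\xi+(1-\eps)\beta)$. Therefore
\[
cL\min\Big\{1,\ \frac{1}{(1-\eps)\beta}\sqrt{\frac{\beta k'u}{n^-}}\Big\}
\]
is unattainable. The two choices with $u=1$ made above give $k'u\asymp\log M$ and $k'u\asymp\ell$. This proves (ii), and the term in $\delta$ of (i).

To finish (i) we need $u\gtrsim\beta$ and $ku\gtrsim d$. If $M-1<C_2$, take $k=u=1$. Otherwise use \eqref{E:u} with $N=M-1$ and
\[
k=\big\lfloor\min\{N/C_2,\ \beta^{-2}\log(e+\beta^2M)\}\big\rfloor .
\]
If $\beta^2M\le1$, then $k\asymp M$ and $u\asymp M^{-1/2}\ge\beta$, so $ku\asymp\sqrt M\ge d$. If $\beta^2M>1$, then $k\asymp\beta^{-2}\log(e+\beta^2M)$ and $\log(N/k)\gtrsim\log(e+\beta^2M)$. So $u\gtrsim\beta$ and $ku\gtrsim d$.

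\paragraph{Part (iii).} Now constants may depend on $\varphi$ and $\alpha$. Let $t_\alpha=\varphi^{-1}(\alpha)\in(-1,0)$ and $c_0=1+t_\alpha$. Take $p=1$ and $g_j(i,\sigma)=t_0-c_0\sigma\omega_{j,i}\in[-1,1]$, where $t_0\in[t_\alpha,0]$. Then $Q_\theta(\mu):=P_\theta\varphi(\sum_j\mu_jg_j)=k^{-1}\sum_i\chi(\theta_iy_i)$, with
\[
\chi(t)=\tfrac{1+\eta}2\varphi(t_0-c_0t)+\tfrac{1-\eta}2\varphi(t_0+c_0t),\qquad |t|\le1 .
\]
Since $\varphi'(t_0)\ge b_1c_0$, we have $-\chi'(0)\asymp\eta$ and $\chi''\asymp1$. Take $\eta=c\min\{u,\sqrt{k'/n}\}$ with $c$ small. Then $\chi$ is minimized in $(0,u]$, and $\chi(0)-\min\chi\asymp\eta^2$. Moreover $\min\chi\le\alpha$ when $t_0=t_\alpha$, and $\min\chi\ge1-C\eta^2\ge\alpha$ when $t_0=0$. By continuity we can fix $t_0$ so that, for every $\theta$,
\[
\min Q_\theta=\alpha,\qquad Q_\theta(\mu)-\alpha\gtrsim\eta^2V_\theta(\mu).
\]

Let $P^+=P_\theta$ with $h_j=-g_j$, and let $P^-$ be the point mass at $z_*$ with $h_j(z_*)=-1$. By \eqref{E:test}, $c\eta^2$ is unattainable, with $n=n^+$. Next let $P^-=P_\theta$ with $h_j=g_j$, add $h_0\equiv-1$, and let $P^+$ be the point mass at $z_*$ with $h_j(z_*)=0$ for $j\ge1$. Then
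\begin{equation}\label{E:embed}
G(\lambda)\ge Q_\theta(\mu)-2L\lambda_0,\qquad F(\lambda)=\varphi(\lambda_0)\ge1+\varphi'(0)\lambda_0,
\end{equation}
and $\gamma(\alpha)=1$. So $c\eta^2$ is also unattainable with $n=n^-$.

The choice $k=u=1$, $k'=\ell/2$ gives $\eta^2\asymp\min(1,\ell/n)$. This also covers $\psi(n)$ when $M-1<C_2$. Otherwise use \eqref{E:u} with $N=M-1$ and $k=\lfloor\min\{N/C_2,n\psi(n)\}\rfloor$. As $1\le n\psi(n)\le M$, we have $k\asymp n\psi(n)$. If $M\le\sqrt n$, then $u^2\asymp1/M\ge\psi(n)$. If $M>\sqrt n$, then $\log(N/k)\gtrsim\log(eM/\sqrt n)=n\psi(n)^2$. In both cases $\eta^2\gtrsim\min\{1,\psi(n)\}$.

Only the term $\sqrt{\ell/n^-}$ remains. Keep $P^+$, $h_0$ and $h_1(z_*)$ as in \eqref{E:embed}, with $N=1$. Let $P^-$ live on two points at which $h_1$ equals $0$ and $-1$. Give the first point mass $q$ or $q+\zeta$, where $q+(1-q)\varphi(-1)=\alpha$ and $\zeta=c\min\{1,\sqrt{\ell/n^-}\}$. Under the second law, $G(\hat\lambda)\le\alpha$ forces $\hat\lambda_0\ge c'\zeta$. Under the first law, $\gamma(\alpha)=1$, and $\hat\lambda_0\ge c'\zeta$ gives an excess of at least $\varphi'(0)c'\zeta$. For small $c$, the two sample laws have $\mathrm{KL}\le\ell/2$. Hence the procedure fails under one of them with probability at least $\frac14\sqrt{\delta/2}>2\delta$. \qed

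\end{document}
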